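\documentclass[11pt,fleqn]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newcommand\N{{\mathbb N}}
\newcommand\Z{{\mathbb Z}}
\newcommand\R{{\mathbb R}}
\newcommand\C{{\mathbb C}}
\newcommand\kk{{\mathsf k}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\KU}{KU}

\begin{document}

\title[The critical rate for universal approximation]{The critical rate for universal approximation in non-locally convex spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Continuous maps between non-locally convex topological vector spaces can be approximated by neural networks over compact sets of finite topological dimension. We determine, on the scale of powers, how far this hypothesis can be relaxed. Let the target have an F-norm with $\|ty\|\le |t|^p\|y\|$ for $|t|\le1$, where $0\le p<1$. Approximation is possible whenever the Urysohn widths of the image are $o(n^{p-1})$. For each $p$ we construct such a space, and a compact subset with widths at most $n^{p-1+o(1)}$, over which the identity cannot be approximated. For $p>0$ the space is a closed subspace of $L_p$, and among these targets the same exponent is critical for entropy numbers.
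\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A common scheme in operator learning encodes the input by finitely many numbers, applies a neural network, and decodes the result in the target space \cite{Chen-Chen,Kovachki}. For locally convex topological vector spaces (TVSs), this scheme approximates every continuous map on every compact set \cite{Oli-Pes,Zappala}. Zappala \cite[Theorem~4.2]{Zappala} showed that local convexity can be dropped when the input space is paracompact and the compact set has finite topological dimension $d$. The dimension enters through a partition of unity, which produces a sum of $d+1$ small errors. This suggests replacing finite dimension by a bound on how fast the dimension grows as the scale decreases. The purpose of this article is to find the admissible growth.

The qualitative question behind this goes back to Klee \cite{Klee}. He called a TVS \emph{admissible} if the identity can be approximated on compact sets by continuous maps with finite dimensional range. Sufficient conditions for such approximations appear in \cite{Shuchat}. Some condition is needed: Cauty \cite{Cauty} constructed a $\sigma$-compact metric linear space which is not an absolute retract, and such a space is not admissible, see \cite{Dobrowolski}. Cauty's example is the closest predecessor of ours. It is built on Dranishnikov's dimension raising cell-like map \cite{Dranishnikov}, and it provides neither a rate of growth nor control on the convexity of the space. We are not aware of a published quantitative version.

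We measure growth by the Urysohn widths $u_n$, which vanish for $n\ge d$ on a $d$-dimensional compact set, and by the entropy numbers $e_n$. Suppose that the target has an F-norm with $\|ty\|\le|t|^p\|y\|$ for $|t|\le1$. The case $p=0$ covers all metrizable TVSs, and $0<p<1$ covers the $p$-Banach spaces. Keeping track of constants in the argument of \cite{Zappala} shows that $u_n=o(n^{p-1})$ is sufficient for universal approximation. For subspaces of $L_p$, $0<p<1$, a result of \cite{CDPW} shows that $e_n=o(n^{p-1})$ is sufficient as well. See Theorem~\ref{thm:widths} and Theorem~\ref{thm:entropy}. Both proofs are short.

The main result, Theorem~\ref{thm:main}, shows that this exponent cannot be improved. For every $0\le p<1$ there are a complete space $X$ of the above type and a compact set $K\subset X$ with
\[
u_n(K),\ e_n(K)\ \le\ n^{p-1}\exp\bigl(C(\log n)^{2/3}\bigr),\qquad n\ge2,
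\]
such that all compositions of continuous maps $K\to\R^a\to X$ stay a fixed distance away from the identity, whatever the latent dimension $a$. For $p>0$, the space $X$ is a closed subspace of $L_p[0,1]$. In terms of the usual quasi-norm, the conclusion for closed subspaces of $L_p$ is the following. Metric entropy $O(\varepsilon^{-\beta})$ of the image guarantees universal approximation if $\beta<p/(1-p)$, and does not if $\beta>p/(1-p)$. We do not settle the endpoint.

The compact set is an explicit quotient of a product of spheres. As in \cite{Dranishnikov}, the obstruction is detected by complex K-theory with finite coefficients, but no cell-like map is used. The exact exponent comes from an estimate saying that a map with $k$ values costs, in the nilpotence order of a K-theory class, only a factor $k$ times a power of $\log k$.

\section{Preliminaries}

All TVSs are real and Hausdorff. An F-norm on $Y$ is a subadditive function $\|\cdot\|:Y\to[0,\infty)$, vanishing only at $0$, such that $\|ty\|\le\|y\|$ for $|t|\le1$ and $\|ty\|\to0$ as $t\to0$. The topology of every metrizable TVS is given by an F-norm.

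\begin{definition}
Let $0\le p<1$. An F-norm has \emph{exponent} $p$ if $\|ty\|\le|t|^p\|y\|$ whenever $0<|t|\le1$.
\end{definition}

Thus every F-norm has exponent $0$. On $L_p$ we use $\|f\|=\int|f|^p$, which has exponent $p$. Distances are always measured with the F-norm. With the homogeneous quasi-norm $\|\cdot\|^{1/p}$, the rate $n^{p-1}$ would read $n^{1-1/p}$.

\begin{definition}
Let $T$ be a continuous map from a compact space $K$ to a metric space. We let $u_n(T)$ be the infimum of those $\varepsilon$ for which $K$ has a finite open covering of order at most $n+1$ whose members have images of diameter at most $\varepsilon$. The \emph{Urysohn width} of a compact metric space $A$ is $u_n(A):=u_n(\mathrm{id}_A)$. Its \emph{entropy number} $e_n(A)$ is the infimum of those $\varepsilon$ for which $A$ is covered by $2^n$ sets of diameter at most $\varepsilon$.
\end{definition}

We have $u_n(T)\le u_n(T(K))$, and $u_n(T)=0$ if $\dim K\le n$.

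A \emph{neural approximator} from $X$ to $Y$ is a map $DfP$, where $P:X\to\R^a$ is continuous, $f:\R^a\to\R^b$ is a neural network, and $D:\R^b\to Y$ is linear. The approximators of \cite{Zappala} have this form. The activation function is any fixed continuous non-polynomial function, so that networks are dense on compact subsets of $\R^a$ \cite{Pinkus}.

We write $\KU(Z)$ for the complex K-theory ring of a compact metrizable space $Z$, and $\kk^*$ for complex K-theory with coefficients in $\Z/3$. We use the following standard facts \cite{Ara-Tod,Atiyah-power,Atiyah}.
\begin{itemize}
\item[(K1)] The functor $\KU$ is homotopy invariant and takes inverse limits to direct limits. Elements of rank zero are nilpotent.

\item[(K2)] The functor $\kk^*$ is a cohomology theory on compact pairs, and $\kk^*(A\cup B,A)\cong\kk^*(B,A\cap B)$. The group $\kk^*(Z,A)$ is naturally a module over $\KU(Z)/3$. Reduction $\KU(Z)\to\kk^0(Z)$ is a module map with kernel $3\KU(Z)$.

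\item[(K3)] Let $\mathcal O$ be the tautological line bundle on $\C P^{n-1}$, and $t=1-[\mathcal O]$. Then $t^n=0$ and $\kk^*(Z\times\C P^{n-1})=\kk^*(Z)[t]/(t^n)$. If $S(E)$ is the circle bundle of a complex line bundle $E$ on $Z$, then the kernel of $\kk^*(Z)\to\kk^*(S(E))$ is $(1-[E])\kk^*(Z)$.

\item[(K4)] An $r$-sheeted covering $q:\tilde Z\to Z$ has an additive transfer $q_*:\KU(\tilde Z)\to\KU(Z)$. It satisfies $q_*(q^*y\cdot z)=y\,q_*z$, and $q_*1$ has rank $r$.

\item[(K5)] The Adams operation $\psi=\psi^3$ is a ring homomorphism, and $\psi(a)=a^3+3\theta(a)$, where $\theta(a)=\lambda^3(a)-a\lambda^2(a)$. We have $\theta(n)=(n-n^3)/3$ for $n\in\Z$, and
\[
\theta(a+b)=\theta(a)+\theta(b)-ab(a+b),\qquad \theta(ab)=\psi(a)\theta(b)+\theta(a)b^3 .
\]
\end{itemize}
We say that $y\in\KU(Z)$ \emph{vanishes mod $3$} on a closed set $A$ if $y_{|A}\in3\KU(A)$.

\section{Universal approximation above the critical rate}

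We begin with the sufficient conditions. The first is a quantitative form of \cite[Lemma~4.1]{Zappala}, and it uses the same partition of unity.

\begin{theorem}\label{thm:widths}
Let $K$ be a compact subset of a TVS $X$, let $Y$ have an F-norm of exponent $p\in[0,1)$, and let $T:K\to Y$ be continuous. If $\varepsilon>(n+1)^{1-p}u_n(T)$ for some $n$, then there is a neural approximator with $\|T(x)-DfP(x)\|<\varepsilon$ on $K$. In particular, every precision can be reached if $\liminf_n n^{1-p}u_n(T)=0$.
\end{theorem}

\begin{proof}
Choose $d>u_n(T)$ with $(n+1)^{1-p}d<\varepsilon$. Let $O_1,\dots,O_a$ be a covering of $K$ by nonempty open sets, of order at most $n+1$, whose images have diameter at most $d$. Take a subordinate partition of unity $\{\eta_i\}$ and points $y_i\in T(O_i)$. By concavity,
\[
\Bigl\|T(x)-\sum_i\eta_i(x)y_i\Bigr\|\le\sum_{\eta_i(x)>0}\eta_i(x)^p\,\|T(x)-y_i\|\le(n+1)^{1-p}d .
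\]
Since $K$ is compact and $X$ is completely regular, $(\eta_1,\dots,\eta_a)$ extends to a continuous map $P:X\to\R^a$. Put $D(v)=\sum_iv_iy_i$, and let $f$ be a network sufficiently close to the identity on $P(K)$.
\end{proof}

In $L_p$, the widths are controlled by the entropy numbers.

\begin{theorem}\label{thm:entropy}
Let $0<p<1$. Every compact set $A\subset L_p$ satisfies $u_{26n}(A)\le36\,e_n(A)$ for $n\geq1$. Consequently, if $Y$ is a linear subspace of $L_p$, $K$ is a compact subset of a TVS, and $T:K\to Y$ is continuous with $\liminf_n n^{1-p}e_n(T(K))=0$, then $T$ is a uniform limit of neural approximators with values in $Y$.
\end{theorem}

\begin{proof}
By Schoenberg's theorem \cite{Schoenberg}, $A$ with the metric $\|f-g\|^{1/2}$ is isometric to a subset $A'$ of a Hilbert space $H$. The inequality \cite[(1.10)]{CDPW} says the following. If $2^n$ balls of radius $r$ cover $A'$ and $r'>r$, there are Lipschitz maps $A'\to\R^{26n}\to H$ whose composition is within $3r'$ of the identity. The fibers of the first map then have diameter at most $6r'$.

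Hence, for any $d>36e_n(A)$, there is a continuous map $\alpha:A\to\R^{26n}$ whose fibers have diameter less than $d$ in the F-norm. By compactness, sufficiently small subsets of $\alpha(A)$ also have preimages of diameter less than $d$. Pulling back a fine open covering of order at most $26n+1$ gives $u_{26n}(A)\le d$. The last assertion follows from Theorem~\ref{thm:widths}.
\end{proof}

\section{A topological obstruction to sparse partitions of unity}

In this section we construct a compact space $M$ and show that it has no fine partition of unity whose active nodes form few clusters at every scale. Vector spaces return in the next section. We need two lemmas on nilpotence. The first is a version of the cup-length argument of Lusternik and Schnirelmann.

\begin{lemma}\label{lem:glue}
Let $Z$ be compact and metrizable, let $y\in\KU(Z)$, and let $r:Z\to\Z$ be lower semicontinuous with finitely many values. Suppose that, for each value $k$, the class $y^{m_k}$ vanishes mod $3$ on every compact subset of $r^{-1}(k)$. Then $y^{\sum_k m_k}$ vanishes mod $3$ on $Z$.
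\end{lemma}

\begin{proof}
Suppose that $y'$ and $y''$ vanish mod $3$ on closed sets $A$ and $B$, respectively. By (K2), the reduction of $y'$ on $A\cup B$ comes from $\kk^0(A\cup B,A)\cong\kk^0(B,A\cap B)$, and $y''$ acts as zero on this group. So $y'y''$ vanishes mod $3$ on $A\cup B$.

We now use induction over the closed sets $Z_k=\{r\le k\}$. If $y^m$ vanishes mod $3$ on $Z_{k-1}$, then by (K1) it does so on a closed neighborhood $A$ of $Z_{k-1}$ in $Z_k$. The closure $B$ of $Z_k\setminus A$ is a compact subset of $r^{-1}(k)$. Therefore $y^{m+m_k}$ vanishes mod $3$ on $Z_k$.
\end{proof}

The second lemma deals with monodromy. Its proof uses $\theta$ to lower a $3$-adic valuation, a device familiar from nilpotence theorems such as \cite{MNN}. For an integer $r\ge1$ of $3$-adic valuation $v$, put $\ell(r)=(v+1)3^{v+1}$. What matters for us is that $\ell$ is small on average:
\begin{equation}\label{eq:average}
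\sum_{1\le r<3^{a+1}}\ell(r)\le\sum_{v=0}^a3^{a+1-v}(v+1)3^{v+1}\le9(a+1)^2\,3^a .
\end{equation}

\begin{lemma}\label{lem:cover}
Let $q:\tilde Z\to Z$ be an $r$-sheeted covering of compact metrizable spaces, and let $y\in\KU(Z)$. If $q^*y$ vanishes mod $3$, then so does $y^{\ell(r)}$.
\end{lemma}

\begin{proof}
Let $v$ be the valuation of $r$. Put $R=\KU(Z)$, $V=q_*1$ and $b=y^{v+1}$. By (K4), $bV=q_*q^*b\in3^{v+1}R$. The product rule in (K5) gives $\theta(3^mR)\subset3^{m-1}R$ for $m\ge1$. Writing $\theta^i$ for the $i$-th iterate, we get
\begin{equation}\label{eq:theta1}
\theta^i(bV)\in3R\qquad(0\le i\le v).
\end{equation}
Let $I_i$ be the ideal generated by $V,\theta V,\dots,\theta^iV$, and $I_{-1}=0$. The two rules in (K5) show that $\theta(I_{i-1})\subset I_i$. Put $b_0=b$ and $b_{i+1}=\psi(b_i)$. We claim that
\begin{equation}\label{eq:theta2}
\theta^i(bV)\equiv b_i\,\theta^iV\pmod{I_{i-1}} .
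\end{equation}
This is clear for $i=0$. If $\theta^i(bV)=b_i\theta^iV+c$ with $c\in I_{i-1}$, then
\[
\theta^{i+1}(bV)\equiv\theta(b_i\theta^iV)\equiv b_{i+1}\theta^{i+1}V\pmod{I_i},
\]
which proves the claim.

Since $b_i\equiv b^{3^i}$ mod $3$, formulas \eqref{eq:theta1} and \eqref{eq:theta2} give $b^{3^i}I_i\subset I_{i-1}+3R$ for $0\le i\le v$. Thus $b^{1+3+\dots+3^v}I_v\subset3R$. On nonzero integers divisible by $3$, the operation $\theta$ lowers the valuation by exactly one. So $\theta^vV$ has constant rank prime to $3$, and it is a unit of $R/3$ by (K1). It follows that $b^{3^{v+1}}\in3R$.
\end{proof}

We now define $M$. Put
\[
n_j=3^{j^3},\qquad L_j=n_j/n_{j-1},\qquad r_j=n_j^{-4},\qquad d_j=n_j^{-j^3}.
\]
We fix a large integer $s$. Every inequality between explicit sequences asserted in the rest of the article holds once $s$ is large enough, depending only on the exponent $p$ of the next section. For instance, as $n_{j-1}/n_j\le3^{-3(j-1)^2}$, we have
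\begin{equation}\label{eq:large}
\sum_{j>s}\frac{n_{j-3}}{n_{j-2}}\le1,\qquad\sum_{j>s}j^{13j}\,\frac{n_{j-2}}{n_{j-1}}\le\frac12 .
\end{equation}

Let $S_i$ be the unit sphere of $\C^{n_i}$. For $j\ge s$, let a unit complex number $\lambda$ act on $S_s\times\dots\times S_j$ by $z_i\mapsto\lambda^{n_j/n_i}z_i$. The action is free, so the quotient $M_j$ is a closed manifold of dimension less than $3n_j$. In particular, $M_s=\C P^{n_s-1}$. Forgetting $z_j$ gives a map $M_j\to M_{j-1}$, and we set
\[
M=\varprojlim M_j .
\]
Points of $M$ are represented by sequences $(z_j)_{j\ge s}$. Let $\xi_j$ be the line bundle with fiber $\C z_j$, and put $t_j=1-[\xi_j]$. By (K3), $t_j^{n_j}=0$.

\begin{lemma}\label{lem:nonzero}
The class $t_s^{n_s-1}$ does not vanish mod $3$ on $M$.
\end{lemma}

\begin{proof}
Its reduction is nonzero on $M_s$. By (K1) and (K2), it suffices to show that $H:=\kk^*(M_{j-1})\to\kk^*(M_j)$ is injective for all $j>s$.

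A point of $M_j$ amounts to a point of $M_{j-1}$, a line $\C z_j$, and an isometry $z_j^{\otimes L_j}\mapsto z_{j-1}$. So $M_j$ is the circle bundle of $E=\mathrm{Hom}(\mathcal O^{\otimes L_j},\xi_{j-1})$ over $M_{j-1}\times\C P^{n_j-1}$. Since $L_j$ is a power of $3$, the class $1-[E]$ is a unit multiple of $t^{L_j}-t_{j-1}$ mod $3$. By (K3), the module $H[t]/(t^{n_j},\,t^{L_j}-t_{j-1})$ embeds in $\kk^*(M_j)$. Now
\[
H[t]/(t^{L_j}-t_{j-1})=\bigoplus_{0\le i<L_j}Ht^i ,
\]
and $t^{n_j}$ acts on this module as $t_{j-1}^{n_{j-1}}=0$. Hence $H$ embeds in $\kk^*(M_j)$.
\end{proof}

We will need explicit coordinates on $M$. For $z\in\C^n$, let $z^{[L]}$ be obtained by applying $re^{i\alpha}\mapsto re^{iL\alpha}$ to each entry. This map preserves the norm, is $L$-Lipschitz, and satisfies $(\lambda z)^{[L]}=\lambda^Lz^{[L]}$ for $|\lambda|=1$. For $x\in M$ represented by $(z_i)$, the matrices
\[
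\Pi_i(x)=z_iz_i^*\quad(i\ge s),\qquad W_i(x)=z_{i-1}\bigl(z_i^{[L_i]}\bigr)^*\quad(i>s)
\]
depend only on $x$. Let $\iota_j(x)\in\R^{m_j}$ list the real and imaginary parts of their entries for $i\le j$, in such a way that $\iota_{j+1}$ extends $\iota_j$. Then $m_j\le9n_j^2$. Set
\[
\rho_j(x,y)=|\iota_j(x)-\iota_j(y)|,
\]
where $|\cdot|$ is the Euclidean norm. These pseudometrics increase with $j$. The matrix $\Pi_j$ determines $z_j$ up to a phase, and $z_{i-1}=W_iz_i^{[L_i]}$, so $\rho_j$ is a metric on $M_j$. The quotient map $S_s\times\dots\times S_j\to(M_j,\rho_j)$ has Lipschitz constant at most $3+L_j\le n_j$.

We write $B_j(y,R)$ for closed $\rho_j$-balls. For a finite set $A\subset M$, let $N_j(A,R)$ be the largest cardinality of a subset of $A$ whose points have mutual $\rho_j$-distances greater than $R$.

For the rest of this section, fix a finite set $F\subset M$ and an integer $J>s$ such that
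\begin{equation}\label{eq:J}
\rho_J(y,y')>r_J\quad\text{for all distinct }y,y'\in F .
\end{equation}
Every sufficiently large $J$ has this property. Let $\Prob(F)$ be the simplex of probability measures on $F$, and let $\Delta_j$ consist of the measures whose support has $\rho_j$-diameter at most $r_j$. These are subcomplexes, and $\Delta_j\subset\Delta_{j-1}$. Extend $\Pi_j$ and $W_j$ affinely to $\Prob(F)$. For $\mu\in\Delta_j$, the Hermitian matrix $\Pi_j(\mu)$ is within $r_j$ of a rank one projection in operator norm, so its largest eigenvalue is simple. The corresponding eigenspaces form a line bundle $\hat\xi_j$ on $\Delta_j$. Put $\hat t_j=1-[\hat\xi_j]$.

\begin{lemma}\label{lem:root}
For $j>s$ we have $\hat\xi_j^{\otimes L_j}\cong\hat\xi_{j-1}$ on $\Delta_j$. Consequently $\hat t_{j-1}\equiv\hat t_j^{\,L_j}$ mod $3$ on $\Delta_j$.
\end{lemma}

\begin{proof}
For a unit vector $v\in\hat\xi_j(\mu)$, let $\pi(v)$ be the orthogonal projection of $W_j(\mu)v^{[L_j]}$ to $\hat\xi_{j-1}(\mu)$. Then $\pi(\lambda v)=\lambda^{L_j}\pi(v)$ for $|\lambda|=1$. So $v^{\otimes L_j}\mapsto\pi(v)$ is a bundle map, and we only need $\pi(v)\ne0$.

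Take $y\in\supp\mu$, with a representative $(z_i)$ such that $\langle v,z_j\rangle\ge0$. We have $|\langle v,z_j\rangle|^2=\langle\Pi_j(y)v,v\rangle\ge1-2r_j$, whence $|v-z_j|\le2n_j^{-2}$. Therefore
\[
\bigl|W_j(\mu)v^{[L_j]}-z_{j-1}\bigr|\le r_j+2/n_j<1/2 .
\]
The same estimate of the inner product at level $j-1$ shows that the projection of $z_{j-1}$ to $\hat\xi_{j-1}(\mu)$ has length greater than $1/2$. Thus $\pi(v)\neq0$.
\end{proof}

The next lemma is the main estimate. We count the clusters of a set $A\subset F$ at all levels beyond $j$ by
\[
\Phi_j(A)=\sum_{l=j+1}^J\frac{N_l(A,d_l)}{n_{l-2}},
\]
and we let $\Delta_j(\varphi)=\{\mu\in\Delta_j:\Phi_j(\supp\mu)\le\varphi\}$. This is again a subcomplex. Roughly speaking, when a support splits into $k$ clusters we pay a factor $k$ to select one of them, and we recover this factor because $\Phi_j$ is shared among the clusters.

\begin{lemma}\label{lem:induction}
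Define $\beta_J=0$ and $\beta_{j-1}=j^{13}(\beta_j+n_{j-2}/n_{j-1})$. For $s\le j\le J$, $0<\varphi\le1$, and every integer $m>\beta_jn_j\varphi$, the class $\hat t_j^{\,m}$ vanishes mod $3$ on $\Delta_j(\varphi)$.
\end{lemma}

\begin{proof}
By \eqref{eq:J}, $\Delta_J$ is a finite set, so $\hat t_J=0$. Assume the statement at a level $j>s$, and let $Z=\Delta_{j-1}(\varphi)$. For $\mu\in Z$ and $4\le i\le j^3$, put
\[
a_i(\mu)=\bigl\lfloor\log_3N_j(\supp\mu,n_j^{-i})\bigr\rfloor .
\]
A support can only shrink in a limit, so each $a_i$ is lower semicontinuous. The $a_i$ are nonnegative and nondecreasing in $i$. Since $\Phi_{j-1}(\supp\mu)\le\varphi$, we have
\begin{equation}\label{eq:a}
3^{a_i(\mu)}\le n_{j-2}\,\varphi,\quad\text{and in particular}\quad a_i(\mu)\le(j-2)^3 .
\end{equation}
Let $e=\lfloor9j^6(\beta_jn_{j-1}+n_{j-2})\varphi\rfloor$. We will prove that $\hat t_{j-1}^{\,e}$ vanishes mod $3$ on every nonempty compact set $Z'\subset Z$ on which all the $a_i$ are constant.

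This suffices. Indeed, $\sum_ia_i$ is lower semicontinuous and takes at most $j^6$ values. On a level set of this sum each $a_i$ is also upper semicontinuous, hence locally constant. A compact subset of a level set is therefore a finite disjoint union of sets $Z'$. Lemma~\ref{lem:glue} then shows that $\hat t_{j-1}^{\,j^6e}$ vanishes mod $3$ on $Z$, and $j^6e\le\beta_{j-1}n_{j-1}\varphi$.

\emph{Choice of a scale.} As $j^3-4>(j-2)^3$, there is an $i$ with $a_i=a_{i+1}=:a$ on $Z'$. Put $R=n_j^{-i}$ and $R'=R/n_j$. Then $d_j\le R'<R\le r_j$, and
\begin{equation}\label{eq:scale}
3^a\le N_j(\supp\mu,R)\le N_j(\supp\mu,R')<3^{a+1}\qquad(\mu\in Z').
\end{equation}
Let $\mathcal S$ be the family of subsets of $F$ with $3^a$ points at mutual $\rho_j$-distances greater than $R$. The function $\max_{S\in\mathcal S}\min_{y\in S}\mu(y)$ is continuous and positive on $Z'$. Let $\kappa>0$ be its minimum.

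\emph{Selection of clusters.} For $y\in F$, define the closed set
\[
E_y=\bigl\{\mu\in Z':\ \mu(y)\ge\kappa,\ \ \Phi_j\bigl(\supp\mu\cap B_j(y,R/3)\bigr)\le3^{-a}\varphi\bigr\}.
\]
These sets cover $Z'$. To see this, given $\mu$, take $S\in\mathcal S$ whose points all have mass at least $\kappa$. For $l>j$, the sets $\supp\mu\cap B_j(y,R/3)$ with $y\in S$ are at mutual $\rho_l$-distances greater than $R/3\ge d_l$. So their $\Phi_j$-values add up to at most $\Phi_j(\supp\mu)\le\varphi$, and one of these values is at most $3^{-a}\varphi$.

Let $E_y^+$ be the closed $\kappa'$-neighborhood of $E_y$ in $Z'$, for the Euclidean metric. We choose $\kappa'>0$ so small that $\mu(y)>0$ on $E_y^+$, and that a family of sets $E_y^+$ has a common point only if the corresponding sets $E_y$ do. Put $G(\mu)=\{y:\mu\in E_y^+\}$. Normalizing the functions $\max\{0,\kappa'-\dist(\mu,E_y)\}$ gives a continuous map $\eta:Z'\to\Prob(F)$ with
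\[
\supp\eta(\mu)\subset G(\mu)\subset\supp\mu .
\]
Since the sets $E_y^+$ are closed, $G(\mu')\subset G(\mu)$ for all $\mu'$ near $\mu$.

Join two points of $G(\mu)$ when their $\rho_j$-distance is at most $R'$, and call the components of this graph the \emph{clusters} at $\mu$. By \eqref{eq:scale}, there are fewer than $3^{a+1}$ clusters. Alternate vertices of a shortest path are pairwise non-adjacent. Hence, by \eqref{eq:scale} and \eqref{eq:a}, each cluster has $\rho_j$-diameter at most
\[
2\cdot3^{a+1}R'\le6n_{j-2}R/n_j\le R/3 .
\]
There is a point $\mu_0\in\bigcap_{y\in G(\mu)}E_y$. If $C$ is a cluster at $\mu$ and $y\in C$, then $C\subset\supp\mu_0\cap B_j(y,R/3)$, and so $\Phi_j(C)\le3^{-a}\varphi$. Thus every probability measure on a cluster belongs to $\Delta_j(3^{-a}\varphi)$.

\emph{The clusters form coverings.} Call a cluster at $\mu$ \emph{charged} if it has positive $\eta(\mu)$-mass. Let $r(\mu)$ be the number of charged clusters, so that $1\le r(\mu)<3^{a+1}$. Let $\mu'$ be near $\mu$. Each cluster at $\mu'$ lies in a single cluster at $\mu$. Each charged cluster $C$ at $\mu$ has positive $\eta(\mu')$-mass, so it contains a charged cluster at $\mu'$. Hence $r(\mu')\ge r(\mu)$, that is, $r$ is lower semicontinuous. If $r(\mu')=r(\mu)$, then each such $C$ contains exactly one charged cluster $C'$ at $\mu'$, there are no other charged clusters at $\mu'$, and $\eta(\mu')_{|C'}=\eta(\mu')_{|C}$.

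Let $Z''\subset Z'$ be a compact set on which $r$ is constant, and put
\[
\tilde Z=\Bigl\{\Bigl(\mu,\frac{\eta(\mu)_{|C}}{\eta(\mu)(C)}\Bigr):\ \mu\in Z'',\ C\text{ charged at }\mu\Bigr\}\subset Z''\times\Delta_j(3^{-a}\varphi).
\]
By the preceding paragraph, $\tilde Z$ is locally the union of $r$ disjoint graphs of continuous maps. So the first projection $q$ is an $r$-sheeted covering. Let $q'$ be the second projection. The support of the second coordinate lies in that of the first, so $q$ and $q'$ are linearly homotopic as maps into $\Delta_{j-1}$. Lemma~\ref{lem:root} gives
\[
q^*\hat t_{j-1}=q'^*\hat t_{j-1}\equiv q'^*\hat t_j^{\,L_j}\pmod 3 .
\]

\emph{Counting exponents.} Let $m=\lfloor\beta_jn_{j-1}3^{-a}\varphi\rfloor+1$. Then $L_jm>\beta_jn_j3^{-a}\varphi$, so $q^*\hat t_{j-1}^{\,m}$ vanishes mod $3$ by the induction hypothesis. By Lemma~\ref{lem:cover}, $\hat t_{j-1}^{\,m\ell(r)}$ vanishes mod $3$ on $Z''$. We apply Lemma~\ref{lem:glue} to the function $r$ on $Z'$. By \eqref{eq:average} and \eqref{eq:a}, the resulting exponent is at most
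\[
m\sum_{r<3^{a+1}}\ell(r)\le9j^6\,3^am\le9j^6(\beta_jn_{j-1}+n_{j-2})\varphi .
\]
Being an integer, it is at most $e$, as required.
\end{proof}

\begin{theorem}\label{thm:obstruction}
Let $F\subset M$ be finite, and let $J>s$ satisfy \eqref{eq:J}. There is no continuous map $\nu:M\to\Prob(F)$ such that, for every $x\in M$,
\[
\supp\nu(x)\subset B_s(x,r_s/2)\quad\text{and}\quad N_j(\supp\nu(x),d_j)\le n_{j-3}\quad(s<j\le J).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:large}, such a map takes values in $\Delta_s(1)$, and $\beta_s\le1/2$. Lemma~\ref{lem:induction} shows that $\nu^*\hat t_s^{\,n_s-1}$ vanishes mod $3$. The matrices on the segment from $\Pi_s(x)$ to $\Pi_s(\nu(x))$ are within $r_s$ of $\Pi_s(x)$, so their largest eigenvalue is simple. Hence $\nu^*\hat\xi_s\cong\xi_s$. This contradicts Lemma~\ref{lem:nonzero}.
\end{proof}

\section{Failure of universal approximation below the critical rate}

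We now realize $M$ as a set of indicator functions, in such a way that a finite dimensional approximation within their closed span would contradict Theorem~\ref{thm:obstruction}. The embedding uses randomly shifted grids, as in the embeddings of transportation metrics into $\ell_1$ in \cite{Ind-Tha}.

Fix $0\le p<1$, and take $s\ge1/p$ if $p>0$. For $j>s$, put $p_j=\max\{p,1/j\}$, so that $p_j=p$ when $p>0$. Define
\[
c_j=n_{j-4}^{\,p_j-1},\qquad w_j=\frac1{n_{j-3}},\qquad\gamma_j=\frac{w_j^{1-p_j}}{c_j}=\Bigl(\frac{n_{j-4}}{n_{j-3}}\Bigr)^{1-p_j},\qquad\sigma_j=3^{-j^7}.
\]
We have $w_j\le\gamma_j$ and $c_{j+1}\le\gamma_jc_j$. Since $s$ is large, $\sum_{j>s}\gamma_j\le1/6$ and $\sum_{j>s}c_j\le1/2$.

Give $\Omega=[0,1]^{\N}$ the product Lebesgue measure. For $x\in M$ and $\omega\in\Omega$, let
\[
g_j(x,\omega)=\Bigl(\bigl\lfloor(\iota_j(x)_i+\omega_i)/\sigma_j\bigr\rfloor\Bigr)_{i\le m_j}\in\Z^{m_j}.
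\]
The nonempty fibers of $g_j(\cdot,\omega)$ form a finite partition $\mathcal Q_j(\omega)$ of $M$. Its members have $\rho_j$-diameter at most $3n_j\sigma_j$. Since $\sigma_j/\sigma_{j+1}$ is an integer, $\mathcal Q_{j+1}(\omega)$ refines $\mathcal Q_j(\omega)$. A union bound over the coordinates shows that $\mathcal Q_j(\omega)$ separates $x$ from $y$ with probability at most $3n_j\rho_j(x,y)/\sigma_j$.

Give $\Omega_j=\Omega\times\Z^{m_j}$ the product of the measure on $\Omega$ with $c_j$ times the counting measure. Let $\mathcal L$ be the space of classes of measurable functions on $\bigsqcup_{j>s}\Omega_j$ with
\[
\|f\|=\sum_{j>s}\int_{\Omega_j}|f|^{p_j}<\infty .
\]
This is a separable complete space, and its F-norm has exponent $p$. For $p>0$ it is the $L_p$ space of a standard nonatomic $\sigma$-finite measure, so it is linearly isometric to $L_p[0,1]$.

Let $\chi(x)\in\mathcal L$ be the indicator function of the union of the graphs of the maps $g_j(x,\cdot)$. We set
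\[
K=\chi(M),\qquad X=\overline{\mathrm{span}}\,K\subset\mathcal L .
\]
We extend $\chi$ linearly to finitely supported signed measures $\tau$ on $M$. Then
\begin{equation}\label{eq:norm}
\|\chi(\tau)\|=\int_\Omega\ \sum_{j>s}c_j\sum_{Q\in\mathcal Q_j(\omega)}|\tau(Q)|^{p_j}\,d\omega .
\end{equation}

\begin{lemma}\label{lem:size}
The map $\chi:M\to K$ is a homeomorphism. There is a constant $C$ such that $u_n(K)$ and $e_n(K)$ are at most $n^{p-1}\exp(C(\log n)^{2/3})$ for all $n\ge2$.
\end{lemma}

\begin{proof}
Split the sum in \eqref{eq:norm} after level $j$. Since the partitions are nested, we obtain
\[
\|\chi(x)-\chi(y)\|\le3n_j\rho_j(x,y)/\sigma_j+4c_{j+1}\qquad(j>s).
\]
So $\chi$ is continuous. It is injective, because two distinct points are separated by $\mathcal Q_j(\omega)$ for all $\omega$ once $j$ is large. The same inequality shows that a set of $\rho_j$-diameter at most $\sigma_j^2$ has an image of diameter at most $5c_{j+1}$.

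The manifold $M_j$ has a finite open covering of order at most $3n_j$ by sets of $\rho_j$-diameter at most $\sigma_j^2$. It is also covered by $2^{j^8n_j}$ sets of this diameter. Indeed, $S_s\times\dots\times S_j$ is covered by $(2\sigma_j^{-3})^{3n_j}$ cubes of side $\sigma_j^3$, and the quotient map is $n_j$-Lipschitz. Hence
\[
u_n(K),\ e_n(K)\le5c_{j+1}\qquad\text{for }j^8n_j\le n<(j+1)^8n_{j+1}.
\]
In this range $\log_3n=j^3+O(j^2)$, while $\log_3c_{j+1}=(p-1)j^3+O(j^2)$. This proves the estimate for large $n$. The remaining values are absorbed in $C$.
\end{proof}

The coefficients of an approximation may have both signs and may be very large, so they do not directly give a partition of unity. We use them instead to single out a few points. Put $b_j=d_j/n_j$ for $j\ge s$. Let $\mathcal H_j$ be the set of functions $M\to[0,1]$ with Lipschitz constant at most $2/b_j$ for $\rho_j$. We write $\mu(h)=\int h\,d\mu$.

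\begin{definition}
Let $F\subset M$ be finite, let $J>s$, and let $\mu\in\R^F$ be a signed measure. A point $y\in F$ is \emph{heavy} for $\mu$ if, for each $s<j\le J$, some $h\in\mathcal H_j$ vanishing outside $B_j(y,d_j/2)$ satisfies $|\mu(h)|>w_j$. The set of heavy points is denoted by $H(\mu)$.
\end{definition}

For a fixed $y$, being heavy is an open condition on $\mu$. The next lemma is the place where $p<1$ is used, through Stechkin's estimate for the small entries of a vector in $\ell_p$.

\begin{lemma}\label{lem:heavy}
Let $\varepsilon_0=c_{s+1}/4$. Suppose that $x\in M$ and $\mu\in\R^F$ satisfy $\|\chi(\mu)-\chi(x)\|<\varepsilon_0$. Then $N_j(H(\mu),d_j)\le n_{j-3}$ for $s<j\le J$, and $H(\mu)$ contains a point $y$ with $\rho_s(x,y)<r_s/2$.
\end{lemma}

\begin{proof}
Let $\delta_x$ be the unit mass at $x$. Fix an $\omega$ at which the integrand of \eqref{eq:norm} for $\mu-\delta_x$ is less than $\varepsilon_0$, and write $\mathcal Q_j=\mathcal Q_j(\omega)$. For $\tau\in\{\mu,\mu-\delta_x\}$ and all $j>s$,
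\begin{equation}\label{eq:cells}
\sum_{Q\in\mathcal Q_j}|\tau(Q)|^{p_j}\le1+\frac{\varepsilon_0}{c_j}\le\frac1{c_j},\qquad\text{so that}\qquad\sum_{Q\in\mathcal Q_j}|\tau(Q)|\le n_{j-4}^{\,j}.
\end{equation}
Choose a point $x_Q$ in each cell, and put $\tau_j=\sum_{Q\in\mathcal Q_j}\tau(Q)\delta_{x_Q}$. Let $h\in\mathcal H_j$. Since $\tau$ has finite support, $\tau_i(h)\to\tau(h)$ as $i\to\infty$. For $i\ge j$, the measure $\tau_i$ is obtained by moving each atom of $\tau_{i+1}$ by a $\rho_j$-distance at most $3n_i\sigma_i$. Therefore
\begin{equation}\label{eq:telescope}
|\tau(h)-\tau_j(h)|\le\sum_{i\ge j}\frac2{b_j}\,3n_i\sigma_i\,n_{i-3}^{\,i+1}\le\sum_{i\ge j}3^{2i^6-i^7}\le\frac{w_j}2 .
\end{equation}

Suppose that $k$ heavy points have mutual $\rho_j$-distances greater than $d_j$. The corresponding functions $h_1,\dots,h_k\in\mathcal H_j$ have disjoint supports, and $|\mu_j(h_i)|\ge w_j/2$ by \eqref{eq:telescope}. Each $x_Q$ lies in at most one of the supports, so
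\[
k(w_j/2)^{p_j}\le\sum_i|\mu_j(h_i)|^{p_j}\le\sum_{Q\in\mathcal Q_j}|\mu(Q)|^{p_j}\le1/c_j .
\]
Thus $k\le2\gamma_j/w_j\le n_{j-3}$, which is the first assertion.

For the second assertion we construct functions $f_s\ge f_{s+1}\ge\dots\ge f_J$ with $f_j\in\mathcal H_j$. Start with $f_s=\max\{0,1-\rho_s(\cdot,x)/b_s\}$, which also belongs to $\mathcal H_{s+1}$. The choice of $\varepsilon_0$ gives $\sum_{Q\in\mathcal Q_{s+1}}|(\mu-\delta_x)(Q)|\le1/4$. By \eqref{eq:telescope},
\[
\mu(f_s)\ge1-1/4-w_{s+1}/2>1/2 .
\]

Suppose that $f_{j-1}$ is given, and let $A=\{x_Q:Q\in\mathcal Q_j,\ |\mu(Q)|\ge w_j\}$. By \eqref{eq:cells},
\begin{equation}\label{eq:stechkin}
\#A\le\gamma_j/w_j,\qquad\sum_{Q\in\mathcal Q_j,\ x_Q\notin A}|\mu(Q)|\le w_j^{1-p_j}/c_j=\gamma_j .
\end{equation}
Join two points of $A$ when their $\rho_j$-distance is at most $2b_j$. For each component $C$, put $h_C=\max\{0,1-\rho_j(\cdot,C)/b_j\}$. The sets $\{h_C>0\}$ are disjoint and have $\rho_j$-diameter at most $2b_j\,\#A\le d_j/2$. Any sum $h$ of distinct functions $h_C$ takes values in $[0,1]$ and is $(1/b_j)$-Lipschitz. As $2/b_{j-1}\le1/b_j$, both $f_{j-1}h$ and $f_{j-1}(1-h)$ belong to $\mathcal H_j$. Define
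\[
f_j=f_{j-1}\sum_{C:\ |\mu(f_{j-1}h_C)|>w_j}h_C .
\]
The function $f_{j-1}(1-\sum_Ch_C)$, with the sum over all components, vanishes on $A$. By \eqref{eq:telescope} and \eqref{eq:stechkin}, its $\mu$-integral is at most $w_j/2+\gamma_j$ in absolute value. The components omitted from $f_j$ contribute at most $w_j\,\#A\le\gamma_j$. Hence $|\mu(f_j)-\mu(f_{j-1})|\le3\gamma_j$.

It follows that $\mu(f_J)>1/2-3\sum_j\gamma_j\ge0$, so $f_J(y)>0$ for some $y\in F$. For each $s<j\le J$ there is then a component $C$ with $h_C(y)>0$ and $|\mu(f_{j-1}h_C)|>w_j$. The function $f_{j-1}h_C$ vanishes outside $B_j(y,d_j/2)$. Thus $y$ is heavy. Finally, $f_s(y)>0$ gives $\rho_s(x,y)<b_s\le r_s/2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $0\le p<1$. There exist a separable complete TVS $X$ with an F-norm of exponent $p$, a compact set $K\subset X$, and constants $C,\varepsilon_0>0$ with the following properties.
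\begin{itemize}
\item[(a)] For every $n\ge2$, both $u_n(K)$ and $e_n(K)$ are at most $n^{p-1}\exp(C(\log n)^{2/3})$.
\item[(b)] For every $a\in\N$ and all continuous maps $P:K\to\R^a$ and $\Psi:\R^a\to X$,
\[
\sup_{x\in K}\|x-\Psi P(x)\|\ge\varepsilon_0 .
\]
In particular, no neural approximator from $X$ to $X$ approximates the identity on $K$ with error less than $\varepsilon_0$.
\end{itemize}
If $p>0$, then $X$ can be taken to be a closed linear subspace of $L_p[0,1]$.
\end{theorem}

\begin{proof}
We take $X$, $K$ and $\varepsilon_0$ as above. Property (a) is Lemma~\ref{lem:size}.

Suppose that (b) fails. The compact set $P(K)$ has finite dimension, so Theorem~\ref{thm:widths} applies to the restriction of $\Psi$ to it. We obtain continuous functions $\alpha_i:M\to\R$ and vectors $v_i\in X$, finitely many in number, with
\[
\sup_{x\in M}\Bigl\|\chi(x)-\sum_i\alpha_i(x)v_i\Bigr\|<\varepsilon_0 .
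\]
The $\alpha_i$ are bounded and $\|tv\|\le(1+|t|)\|v\|$. We may therefore move the $v_i$ into the linear span of $K$ and keep the strict inequality. This gives a finite set $F\subset M$ and a continuous map $x\mapsto\mu_x\in\R^F$ with $\|\chi(\mu_x)-\chi(x)\|<\varepsilon_0$ for all $x\in M$.

Choose $J>s$ satisfying \eqref{eq:J}. By Lemma~\ref{lem:heavy}, the open sets
\[
U_y=\{x\in M:\ \rho_s(x,y)<r_s/2,\ \ y\in H(\mu_x)\},\qquad y\in F,
\]
cover $M$. A subordinate partition of unity is a continuous map $\nu:M\to\Prob(F)$ with $\supp\nu(x)\subset H(\mu_x)\cap B_s(x,r_s/2)$. By the same lemma, $N_j(\supp\nu(x),d_j)\le n_{j-3}$ for $s<j\le J$. This contradicts Theorem~\ref{thm:obstruction}.
\end{proof}

The space $X$ is metrizable, hence paracompact, and the map to be approximated is the identity of $X$. So the example meets every hypothesis of \cite[Theorem~4.2]{Zappala} other than finite dimension. Combining Theorems~\ref{thm:widths}, \ref{thm:entropy} and \ref{thm:main}, we obtain the critical exponent.

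\begin{theorem}\label{thm:critical}
Let $0\le p<1$ and $\alpha>0$. Consider continuous maps $T$ from a compact subset $K$ of a TVS to a space $Y$ with an F-norm of exponent $p$. If $\alpha>1-p$, the condition $u_n(T(K))=O(n^{-\alpha})$ implies that $T$ is a uniform limit of neural approximators with values in $Y$. If $\alpha<1-p$, it does not. For $0<p<1$ and closed subspaces $Y$ of $L_p[0,1]$, both statements hold for $u_n$ and also with $e_n$ in place of $u_n$.
\end{theorem}

Two remarks clarify the scope of these results. First, it is essential that the approximator takes its values in the target space. The space $L_p$ itself is admissible, so the set $K$ can be approximated if the output is allowed to leave $X$. Second, our estimates leave a gap between the sufficient condition $u_n=o(n^{p-1})$ and the rate in Theorem~\ref{thm:main}. We do not know whether $u_n=O(n^{p-1})$ is sufficient.

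\end{document}
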